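\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\NNN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Loss}{\mathrm{Loss}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A law of large numbers for decaying impact\\and its optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Suppose $N$ variables in $[-1,1]$ are forecast by their conditional expectations,
  each $K$ steps before it becomes known.
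  Vovk showed that the total error is at most $\sqrt{8K(N+K)\ln(2/\epsilon)}$
  with probability at least $1-\epsilon$.
  This note finds how far the hard horizon $K$ can be relaxed.
  Let $\delta_k$ bound either the uncertainty left after $k$ steps
  or the conditional probability that a random horizon exceeds $k$.
  We give upper bounds and examples that determine the worst-case error
  to within absolute constant factors,
  for every profile $1=\delta_0\ge\delta_1\ge\dots\to0$, every $N$,
  and every $\epsilon$ below an absolute constant.
  The worst case is of order $\sqrt N$ exactly when $\sum_k\delta_k/\sqrt k<\infty$,
  so that outcome-dependent horizons of infinite mean are allowed.
  If each variable has its own profile, known at the time of the forecast,
  Vovk's inequality holds with an effective horizon in place of $K$,
  and its constant 8 becomes best possible.
  For random horizons the inequality holds with a larger constant and fails with 8.
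\end{abstract}

\section{Introduction}

Let $Y_1,\dots,Y_N$ be random variables with values in $[-1,1]$,
and suppose $Y_n$ is forecast at step $n$ of a filtration $(\FFF_n)$.
The total error of the forecasts is
\[
  S_N:=\sum_{n=1}^N\bigl(Y_n-\E(Y_n\mid\FFF_n)\bigr).
\]
After a shift of indices, Theorem~1 of Vovk \cite{Vovk} says that
\begin{equation}\label{eq:Vovk}
  \P\left(|S_N|\ge\sqrt{8K(N+K)\ln\frac2\epsilon}\right)<\epsilon
\end{equation}
if each $Y_n$ is $\FFF_{n+K}$-measurable.
He applies this to decisions whose impact ends after $K$ steps.
Among his open problems are finding the best constants, finding tighter lower bounds,
and allowing the impact to decay gradually.

We ask how slow the decay can be before \eqref{eq:Vovk} breaks down.
Roughly, the answer is that only the mean of the \emph{square root} of the horizon matters.
For example, suppose $Y_n$ is revealed at a stopping time $n+\kappa_n$.
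If $\E(\sqrt{\kappa_n}\mid\FFF_n)\le\sqrt K$ for all $n$,
then \eqref{eq:Vovk} holds with another absolute constant,
however the horizons $\kappa_n$ depend on each other and on the outcomes.
Conversely, for every distribution of $\kappa_n$ with $\E\sqrt{\kappa_n}=\infty$,
the worst-case error is of larger order than $\sqrt N$.

Section~\ref{sec:upper} defines decaying impact and proves the upper bounds.
Section~\ref{sec:lower} contains the examples,
which show that the order is exact for every decay profile
and that the constant 8 is exact when the decay is known at the time of each forecast.
Section~\ref{sec:decision} translates the results into the language of decisions,
and Section~\ref{sec:conclusion} lists what remains open.
Appendix~\ref{app} shows that the constant $2/\pi$ in one of our lower bounds cannot be raised.

\section{An inequality for decaying impact}
\label{sec:upper}

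Throughout, $(\FFF_n)_{n\in\Z}$ is a filtration, $\E_n:=\E(\cdot\mid\FFF_n)$,
and $|Y_n|\le1$.
The $Y_n$ need not be adapted.
We call random variables $1\ge\Delta_{n,0}\ge\Delta_{n,1}\ge\dots\ge0$
\emph{margins} for $Y_n$ if, for every $k\ge0$,
\begin{equation}\label{eq:margin}
  |Y_n-c_{n,k}|\le\Delta_{n,k}
\end{equation}
for some $c_{n,k}$, where $c_{n,k}$ and $\Delta_{n,k}$ are both $\FFF_{n+k}$-measurable.
In words, $Y_n$ is known to within $\Delta_{n,k}$ at step $n+k$.
For real $K\ge1$, the \emph{effective horizon is at most $K$} if, for all $n$,
\begin{equation}\label{eq:effective}
  \E_n\sum_{k=0}^\infty w_k\Delta_{n,k}\le\sqrt K\quad\text{a.s.},
  \qquad\text{where }w_k:=\sqrt{k+1}-\sqrt k.
\end{equation}
A hard horizon $K$ corresponds to $\Delta_{n,k}=\one_{\{k<K\}}$
and gives equality in \eqref{eq:effective}.
Three wider special cases will be used.
\begin{itemize}
\item
  A \emph{profile} is a sequence of numbers $1=\delta_0\ge\delta_1\ge\cdots$ tending to $0$.
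  The decay is \emph{fixed} if $\Delta_{n,k}=\delta_k$ for a profile $\delta$.
\item
  The decay is \emph{announced} if every $\Delta_{n,k}$ is $\FFF_n$-measurable.
  It may then depend on $n$ and on the past.
\item
  We have \emph{random horizons} $\kappa_n\ge1$ if $n+\kappa_n$ is a stopping time
  and $Y_n$ is $\FFF_{n+\kappa_n}$-measurable.
  Here $\Delta_{n,k}=\one_{\{\kappa_n>k\}}$,
  and \eqref{eq:effective} reads $\E_n\sqrt{\kappa_n}\le\sqrt K$.
\end{itemize}

\begin{theorem}\label{thm:upper}
  Suppose the effective horizon is at most $K$.
  For every $\epsilon\in(0,1)$,
  \begin{equation}\label{eq:upper}
    \P\left(S_N\ge\sqrt{CKN\ln\frac1\epsilon}\right)\le\epsilon,
  \end{equation}
  where $C=2$ if the decay is fixed, $C=8$ if it is announced,
  and $C=82^2$ in general.
\end{theorem}

Applied to $(Y_n)$ and $(-Y_n)$, the second case extends \eqref{eq:Vovk} to announced decay.
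The agreement of the constants is a coincidence:
8 is wasteful for a hard horizon,
but we will see that it is exact for announced decay.

\begin{remark}
  No novelty is claimed for the first case.
  For a hard horizon it follows from the convexity argument
  of Hoeffding \cite[Section~5]{Hoeffding}; see also Janson \cite{Janson}.
  Sums of the form $\sum_k\delta_k/\sqrt k$, with deterministic uniform bounds $\delta_k$,
  are familiar from the exponential inequality of Peligrad, Utev, and Wu \cite{PUW}
  for stationary sequences and from its applications \cite[Proposition~12]{DMPU}.
  The other two cases have no such common bound:
  with unbounded random horizons, $\|\Delta_{n,k}\|_\infty=1$ for all $k$.
  The tail exponent $1/2$ is also critical in the work of Manegueu et al.\ \cite{MVCV}
  on delayed bandits.
  There the delays are independent of the rewards given the arm,
  and the exponent governs the bias caused by missing observations.
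\end{remark}

We need two operations on margins.
Set $\mu_{n,k}:=\Delta_{n,k-1}-\Delta_{n,k}$.
For $k=1,2,\dots$ in turn, replace $c_{n,k}$ by the nearest point of
$[c_{n,k-1}-\mu_{n,k},c_{n,k-1}+\mu_{n,k}]$.
This preserves \eqref{eq:margin}.
Indeed, if $c_{n,k}$ moves down, the lower bound on $Y_n$ gets weaker
and the upper bound becomes $c_{n,k-1}+\Delta_{n,k-1}$;
a move up is symmetric.
So we may assume that the intervals $[c_{n,k}-\Delta_{n,k},c_{n,k}+\Delta_{n,k}]$ are nested.
If $\Delta_{n,k}\to0$ as $k\to\infty$, which \eqref{eq:effective} guarantees, we obtain
\begin{equation}\label{eq:layers}
  Y_n=c_{n,0}+\sum_{k\ge1}\mu_{n,k}U_{n,k},
  \qquad
  \sum_{k\ge1}\mu_{n,k}\sqrt k=\sum_{k\ge0}w_k\Delta_{n,k},
\end{equation}
where $U_{n,k}$ is $\FFF_{n+k}$-measurable and $|U_{n,k}|\le1$.

The second operation is \emph{truncation at} an integer $r\ge0$.
The variable $Y_n^+:=\min(1,c_{n,r}+\Delta_{n,r})$ is $\FFF_{n+r}$-measurable
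and, as the intervals are nested, has margins $\Delta_{n,k}\one_{\{k<r\}}$.
Since $Y_n\le Y_n^+\le Y_n+2\Delta_{n,r}$, the total error $S_N^+$ for $(Y_n^+)$ satisfies
\begin{equation}\label{eq:truncation}
  S_N\le S_N^++2\sum_{n=1}^N\E_n\Delta_{n,r}.
\end{equation}
For $r=0$ we have $S_N^+=0$.

The proof for announced decay combines Marton's entropy argument \cite{Marton}
with a covering argument of Hardy--Littlewood type.
In the general case we bound the best constant in terms of its own square root,
starting from a dyadic decomposition in the spirit of \cite{PUW}.

\begin{proof}[Proof of Theorem~\ref{thm:upper} for fixed and announced decay]
  Let $A:=\{S_N\ge x\}$ have probability $e^{-H}>0$.
  We have to show that $x\le\sqrt{CKNH}$.
  Set $\Q:=\P(\cdot\mid A)$, and let $D_t\le e^H$ be the density of $\Q$ on $\FFF_t$.
  Then $0\le\E^\Q\ln D_t\le H$.
  The conditional relative entropies $h_t:=\E^\Q_{t-1}\ln(D_t/D_{t-1})$
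  are nonnegative, and $\sum_{t\ge1}\E^\Q h_t\le H$.
  Write
  \[
    H_{n,k}:=\E^\Q_n(h_{n+1}+\dots+h_{n+k})=\E_n^\Q\ln(D_{n+k}/D_n).
  \]
  For $U=U_{n,k}$ and $\theta>0$, Hoeffding's lemma gives, $\Q$-a.s.,
  \[
    \E_n^\Q\bigl(e^{\theta(U-\E_nU)}D_n/D_{n+k}\bigr)
    \le\E_ne^{\theta(U-\E_nU)}\le e^{\theta^2/2}.
  \]
  By Jensen's inequality, $\theta(\E_n^\Q U-\E_nU)\le\theta^2/2+H_{n,k}$.
  Optimizing over rational $\theta$ yields $\E_n^\Q U-\E_nU\le\sqrt{2H_{n,k}}$.
  The $\mu_{n,k}$ are $\FFF_n$-measurable, so \eqref{eq:layers} implies
  \begin{equation}\label{eq:entropy}
    x\le\E^\Q S_N\le\E^\Q\sum_{n=1}^N\sum_{k\ge1}\mu_{n,k}\sqrt{2H_{n,k}}.
  \end{equation}
  If the decay is fixed, $\mu_{n,k}$ is a number not depending on $n$.
  As $\sum_n\E^\Q H_{n,k}\le kH$, we have $\sum_n\E^\Q\sqrt{H_{n,k}}\le\sqrt{NkH}$,
  and therefore $x\le\sqrt{2KNH}$.

  For announced decay, set $G_n:=\sup_{k\ge1}H_{n,k}/k$.
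  Then \eqref{eq:entropy} gives $x\le\sqrt{2K}\sum_n\E^\Q\sqrt{G_n}$.
  Fix $v>0$.
  When $G_n>v^2$, let $k_n$ be the least $k$ with $H_{n,k}>v^2k$.
  Go through $n=1,\dots,N$, and select $n$ if $G_n>v^2$
  and $n\ge m+k_m$ for every $m$ selected earlier.
  The sets $\{n,\dots,n+k_n-1\}$ for the selected $n$ are disjoint
  and cover all $n\in\{1,\dots,N\}$ with $G_n>v^2$.
  Both $k_n$ and the decision to select $n$ are $\FFF_n$-measurable.
  Hence
  \[
    v^2\sum_{n=1}^N\Q(G_n>v^2)
    \le\E^\Q\sum_{n\text{ selected}}H_{n,k_n}
    =\E^\Q\sum_{n\text{ selected}}\ \sum_{t=n+1}^{n+k_n}h_t
    \le H.
  \]
  It follows that
  \[
    \sum_{n=1}^N\E^\Q\sqrt{G_n}
    \le\int_0^\infty\min(N,H/v^2)\,\mathrm{d}v=2\sqrt{NH},
  \]
  and so $x\le\sqrt{8KNH}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} in the general case]
  Dividing the variables and their margins by $\sqrt K$, we may assume $K=1$.
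  Fix $N$.
  Call a sequence of length $\ell\le N$, on any filtered probability space,
  \emph{admissible} if its effective horizon is at most $1$,
  and write $Z_n:=Y_n-\E_nY_n$.
  Admissibility is preserved by a change of sign and by truncation.
  It is also preserved by passing to consecutive terms $Y_a,Y_{a+1},\dots$
  and conditioning on an event in $\FFF_a$.
  Consequently, a bound on $\E f(S_r)$ that is valid for all admissible sequences of length $r$
  holds a.s.\ for $\E_af(Z_a+\dots+Z_{a+r-1})$.

  We first bound the variance.
  Let $\sigma^2\le4N$ be the supremum of $\E S_\ell^2/\ell$ over admissible sequences.
  For $j\ge0$, let $T_{n,j}$ be the sum of the $Z_m$
  with $n+2^j\le m<n+2^{j+1}$ and $m\le\ell$.
  Then $\E_{n+2^j}T_{n,j}=0$ and $\E_{n+2^j}|T_{n,j}|\le\sigma2^{j/2}$, whence
  \[
    \E(Z_nT_{n,j})=\E\bigl((Y_n-c_{n,2^j})T_{n,j}\bigr)
    \le\sigma2^{j/2}\,\E\Delta_{n,2^j}.
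  \]
  Moreover,
  \[
    \sum_{j\ge0}2^{j/2}\Delta_{n,2^j}
    =\sum_{k\ge1}\mu_{n,k}\sum_{j:\,2^j<k}2^{j/2}
    \le(2+\sqrt2)\sum_{k\ge1}\mu_{n,k}\sqrt k.
  \]
  Expanding $S_\ell^2$ and using $\E Z_n^2\le1$,
  we get $\sigma^2\le1+2(2+\sqrt2)\sigma$.
  Thus $\sigma\le7$.

  Next let $\Gamma$ be the least number such that
  $\ln\E e^{\theta S_\ell}\le\Gamma\theta^2\ell$
  for all real $\theta$ and all admissible sequences.
  It is positive, and it is finite by Hoeffding's lemma.
  Consider an admissible sequence of length $r$, and set $s:=(\Gamma r)^{-1/2}$,
  so that $\E e^{s|S_r|}\le2e$.
  Since $y\le\frac4{es}e^{sy/4}$ for $y\ge0$, we have, for $|\theta|\le s/4$,
  \[
    \bigl\|S_re^{|\theta S_r|}\bigr\|_2
    \le\frac4{es}\sqrt{2e}\le3.5\sqrt{\Gamma r}.
  \]
  Now $e^y\le1+y+\frac12y^2e^{|y|}$, the Cauchy--Schwarz inequality,
  and $\|S_r\|_2\le7\sqrt r$ give
  \begin{equation}\label{eq:local}
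    \ln\E e^{\theta S_r}\le12.5\sqrt\Gamma\,\theta^2r
    \qquad\text{whenever }|\theta|\le\frac1{4\sqrt{\Gamma r}}.
  \end{equation}

  Finally, take any admissible sequence and any $\theta>0$,
  and truncate at $r:=\lfloor1/(64\Gamma\theta^2)\rfloor$.
  The margins decrease in $k$, so \eqref{eq:effective} implies
  $\E_n\Delta_{n,r}\le(r+1)^{-1/2}\le8\sqrt\Gamma\,\theta$.
  By \eqref{eq:truncation},
  \[
    \theta S_\ell\le\theta S_\ell^++16\sqrt\Gamma\,\theta^2\ell.
  \]
  If $r\ge1$, cut $S_\ell^+$ into blocks of $r$ consecutive terms,
  the last block possibly shorter.
  The block starting at $a$ is $\FFF_{a+2r}$-measurable.
  We can therefore apply the conditional form of \eqref{eq:local},
  with $2\theta$ in place of $\theta$, successively to the odd-numbered blocks,
  and likewise to the even-numbered ones.
  Combining the two by the Cauchy--Schwarz inequality gives
  $\ln\E e^{\theta S_\ell^+}\le25\sqrt\Gamma\,\theta^2\ell$,
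  which is also true for $r=0$.
  Negative $\theta$ are covered by a change of sign.
  Hence $\Gamma\le41\sqrt\Gamma$, and Chernoff's bound gives
  $\P(S_N\ge x)\le\exp(-x^2/(82^2N))$ for $x\ge0$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

A profile $\delta$ defines the probability distribution
$\mu_k:=\delta_{k-1}-\delta_k$ on $\{1,2,\dots\}$.
Our first lower bound says that the worst-case error for $\delta$
is, up to constant factors, the $\mu$-average of the worst-case errors for hard horizons:
\[
  R=R(\delta,N,\epsilon)
  :=\sum_{k\ge1}\mu_k\min\left(N,\sqrt{kN\ln\frac1\epsilon}\right).
\]
For this, a single process has to be nearly worst at all horizons simultaneously.
The example in \cite{Vovk} is constant on blocks of length $K$
and is tied to that one horizon.
We use majority votes over sliding windows instead.

\begin{theorem}\label{thm:order}
  Let $\delta$ be a profile and $N\ge1$.
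  \begin{enumerate}
  \item[\upshape(a)]
    There are $Y_1,\dots,Y_N$ with fixed decay $\delta$ such that,
    for all $\epsilon\in(0,1/e]$,
    \[
      \P(S_N\ge R/8)\ge129^{-2}\sqrt\epsilon.
    \]
    The same holds for some $Y_1,\dots,Y_N$ with random horizons $\kappa_n$
    that are independent and satisfy $\P(\kappa_n>k\mid\FFF_n)=\delta_k$.
  \item[\upshape(b)]
    If $\E_n\Delta_{n,k}\le\delta_k$ a.s.\ for all $n$ and $k$,
    then $\P(S_N\ge84R)\le\epsilon$ for all $\epsilon\in(0,1/e]$.
  \end{enumerate}
\end{theorem}

The probability in (a) is at least $\epsilon$ once $\epsilon\le129^{-4}$.
For fixed $\epsilon$, the ratio $R/\sqrt N$ is bounded in $N$
if and only if $\sum_{k\ge1}\delta_k/\sqrt k<\infty$.
This condition is therefore necessary and sufficient
for $S_N=O_p(\sqrt N)$ to hold uniformly over the class in (b).
For $\delta_k=(k+1)^{-\alpha}$ and $1\le h:=\ln(1/\epsilon)\le N/2$,
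the order of $R$ is
\[
  \sqrt{Nh}\ \ (\alpha>\tfrac12),\qquad
  \sqrt{Nh}\,\ln(N/h)\ \ (\alpha=\tfrac12),\qquad
  N^{1-\alpha}h^\alpha\ \ (0<\alpha<\tfrac12).
\]

\begin{proof}[Proof of Theorem~\ref{thm:order}]
  Set $h:=\ln(1/\epsilon)\ge1$.

  (a) Let $\xi_1,\xi_2,\dots$ be independent fair signs, with $\xi_t$ revealed at step $t$.
  With the convention $\sign0=0$, define
  \[
    U_{n,k}:=\sign(\xi_{n+1}+\dots+\xi_{n+k}).
  \]
  The first example is $Y_n:=\sum_k\mu_kU_{n,k\wedge N}$, which has fixed decay $\delta$.
  The second is $Y_n:=U_{n,\kappa_n\wedge N}$,
  where the $\kappa_n$ have distribution $\mu$,
  are independent of each other and of the signs,
  and $\kappa_n$ is revealed at step $n+1$.
  In both examples $\E_nY_n=0$, so $S_N=\sum_nY_n$.

  Let $\Q$ have density $\prod_{t=1}^{2N}(1+\theta\xi_t)$,
  where $\theta:=\frac12\min(1,\sqrt{h/N})$.
  We estimate the mean and variance of $\sum_nY_n$ under $\Q$.

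  Let $m_k(u)$ be the expected sign of the sum of $k$ independent signs of mean $u$.
  Deleting one sign at random shows that $m_{2i+2}=m_{2i+1}$.
  Differentiating the binomial tail, we find, for $k\in\{2i+1,2i+2\}$ and $0\le u\le1$,
  \[
    m_k'(u)=(2i+2)\binom{2i+2}{i+1}4^{-i-1}(1-u^2)^i
    \ge\sqrt{k/2}\,\bigl(1-ku^2/2\bigr),
  \]
  where we used $\binom{2r}r4^{-r}\ge1/(2\sqrt r)$.
  Integration gives $m_k(u)\ge\frac12u\sqrt k$ for $u\le1/\sqrt k$.
  As $m_k$ is increasing and $h\ge1$,
  \[
    m_{k\wedge N}(\theta)
    \ge\tfrac12\min\bigl(1,\theta\sqrt{k\wedge N}\bigr)
    \ge\tfrac14\min\bigl(1,\sqrt{kh/N}\bigr).
  \]
  Therefore $\E^\Q S_N\ge R/4$ in both examples.

  The $U_{n,k}$ with $n$ in one residue class modulo $k$ are independent.
  Adding the standard deviations of the $k$ classes gives
  \begin{equation}\label{eq:sd}
    \operatorname{Var}\sum_{n=1}^NU_{n,k}\le kN
  \end{equation}
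  whenever the $\xi_t$ are independent.
  So in the first example the standard deviation of $S_N$ under $\Q$
  is at most $\sum_k\mu_k\sqrt{(k\wedge N)N}\le R$.
  In the second, conditioning on the signs shows that
  the variance is larger by at most $N\le R^2$.
  In either case Cantelli's inequality yields
  \[
    \Q(S_N\ge R/8)\ge\frac{(R/8)^2}{2R^2+(R/8)^2}=\frac1{129}.
  \]
  The density of $\Q$ has second moment $(1+\theta^2)^{2N}\le e^{h/2}$ under $\P$.
  By the Cauchy--Schwarz inequality, $\P(S_N\ge R/8)\ge129^{-2}e^{-h/2}$.

  (b) Truncate at $r:=\lfloor N/h\rfloor$.
  The last term of \eqref{eq:truncation} is at most $2N\sum_{k>r}\mu_k\le2R$,
  which settles the case $r=0$.
  If $r\ge1$, the effective horizon of $(Y_n^+)$ is at most
  $K:=(\sum_k\mu_k\sqrt{k\wedge r})^2$, and $\sqrt{KNh}\le R$.
  Theorem~\ref{thm:upper} gives $\P(S_N^+\ge82R)\le\epsilon$.
\end{proof}

We turn to the constants in Theorem~\ref{thm:upper}.
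If $S_N/\sqrt{KN}\Rightarrow\NNN(0,\sigma^2)$ as $N\to\infty$,
the probability in \eqref{eq:upper} tends to a Gaussian tail,
which equals $\epsilon^{C/(2\sigma^2)+o(1)}$ as $\epsilon\to0$.
Such an example rules out every $C<2\sigma^2$.
It does so even if only small $\epsilon$ are considered,
and even if $N$ and $1/\epsilon$ are enlarged to $N+K$ and $2/\epsilon$, as in \eqref{eq:Vovk}.

\begin{theorem}\label{thm:constants}
  \leavevmode
  \begin{enumerate}
  \item[\upshape(a)]
    For every $K\ge1$ there are examples, one for each $N$,
    with deterministic margins and effective horizon at most $K$,
    such that $S_N/\sqrt{KN}\Rightarrow\NNN(0,4)$.
    Hence $C=8$ is optimal for announced decay.
  \item[\upshape(b)]
    For every sufficiently large $K$ there is a sequence with random horizons
    satisfying $\E_n\sqrt{\kappa_n}\le\sqrt K$
    such that $S_N/\sqrt{KN}\Rightarrow\NNN(0,\sigma^2)$ with $\sigma^2>4$.
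    Hence $C=8$ is not valid for random horizons.
  \item[\upshape(c)]
    For every profile $\delta$ with $K:=(\sum_kw_k\delta_k)^2<\infty$
    there is a stationary sequence with fixed decay $\delta$
    such that $S_N/\sqrt{KN}\Rightarrow\NNN(0,\sigma^2)$ with $\sigma^2\ge2/\pi$.
    Hence there is no such profile for which $C=2$ can be lowered below $4/\pi$.
  \end{enumerate}
\end{theorem}

In (a), all forecasts in a block concern the same event,
and the stakes grow as the event approaches.
In (b), the earliest forecasts of a block do better by waiting for a random time.
We will use the theorem of Hoeffding and Robbins \cite{HR}:
if $T_m$ is the $m$th partial sum of a bounded, centred, stationary, finitely dependent sequence,
then $T_m/\sqrt m\Rightarrow\NNN(0,\lim_m\E T_m^2/m)$.

\begin{proof}[Proof of Theorem~\ref{thm:constants}]
  In (a) and (b), time is cut into blocks $\{(i-1)L+1,\dots,iL\}$, $i\ge1$,
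  and an independent fair sign $\xi_i$ is revealed at step $iL+1$.
  For $n$ in block $i$, write $j:=iL+1-n\in\{1,\dots,L\}$
  for the time left until $\xi_i$ is revealed.

  (a) Let $L:=\lfloor\sqrt N\rfloor$ and $m:=\lfloor N/L\rfloor$.
  In the first $m$ blocks set
  \[
    Y_n:=b_j\xi_i,\qquad b_j:=\min\bigl(1,\sqrt{K/j}\bigr),
  \]
  and afterwards set $Y_n:=0$, with zero margins.
  The margins $\Delta_{n,k}=b_j\one_{\{k<j\}}$ satisfy \eqref{eq:effective}
  because $b_j\sqrt j\le\sqrt K$.
  We have $S_N=(b_1+\dots+b_L)(\xi_1+\dots+\xi_m)$ and $b_1+\dots+b_L\sim2\sqrt{KL}$.
  The claim follows from the central limit theorem.

  (b) For an integer $r\ge1$, inspect the pairs
  $(\xi_i,\xi_{i+1}),(\xi_{i+2},\xi_{i+3}),\dots$
  until a pair with equal entries is found or $r$ pairs have been inspected.
  Let $\nu_i$ be the number of inspected pairs.
  Let $V_i$ be the common value of the equal entries, with $V_i:=0$ if there are none.
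  The inspected signs add up to $2V_i$.
  On the event that $\xi_t$ is not inspected, both this event and $V_i$
  are determined by the other signs.
  Therefore
  \[
    \sum_t\E(V_i\xi_t)=2\E V_i^2=2(1-2^{-r}).
  \]
  As $r\to\infty$, $\nu_i$ increases to a geometric variable of mean $2$,
  whose square root has mean strictly less than $\sqrt2$.
  So we can fix $r$ such that
  \[
    \beta:=\frac{\sqrt2\,(1-2^{-r})}{\E\sqrt{\nu_1}}>1.
  \]
  Since $\beta+1/\beta>2$, for all large $K$ the number $s:=\sqrt K-1$ satisfies
  \begin{equation}\label{eq:gain}
    s(\beta+1/\beta)>2\sqrt K.
  \end{equation}

  Let $L\ge s^2$.
  Let $\zeta_n$ be Bernoulli variables, independent of each other and of the signs,
  with $\zeta_n$ revealed at step $n+1$.
  Set
  \[
    \begin{aligned}
      Y_n&:=\zeta_n\xi_i, &\quad \E\zeta_n&:=\min(1,s/\sqrt j)
        &\quad&\text{if }j\le L/\beta^2,\\
      Y_n&:=\zeta_nV_i, & \E\zeta_n&:=s\big/\bigl(\sqrt{2L}\,\E\sqrt{\nu_1}\bigr)
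        &&\text{if }j>L/\beta^2.
    \end{aligned}
  \]
  If $\zeta_n=0$, the horizon is $\kappa_n=1$.
  If $\zeta_n=1$, it is $j$ in the first case
  and $j+(2\nu_i-1)L\le2\nu_iL$ in the second.
  Thus $\E_n\sqrt{\kappa_n}\le1+s=\sqrt K$, and $\E_nY_n=0$ by symmetry.

  With $\Xi:=\xi_1+\dots+\xi_{m+2r}$ we have $\E(S_{mL}\Xi)=ma_L$, where
  \[
    a_L:=\sum_{j\le L/\beta^2}\min\left(1,\frac s{\sqrt j}\right)
    +\sum_{L/\beta^2<j\le L}\frac{s\beta}{\sqrt L}
    \sim s\sqrt L\left(\beta+\frac1\beta\right)
  \]
  as $L\to\infty$.
  By \eqref{eq:gain} we can fix $L$ with $a_L^2>4KL$.
  The block sums are bounded, centred, stationary, and $2r$-dependent,
  and $\E S_{mL}^2\ge m^2a_L^2/(m+2r)$ by the Cauchy--Schwarz inequality.
  An incomplete last block contributes $O(1)$.
  So the Hoeffding--Robbins theorem gives the claim with $\sigma^2\ge a_L^2/(KL)>4$.

  (c) Define $U_{n,k}$ as in the proof of Theorem~\ref{thm:order},
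  but with independent standard Gaussian $\xi_t$,
  and set $Y_n:=\sum_k\mu_kU_{n,k}$.
  Let $S_N^{(r)}$ be the total error for the variables $\sum_{k\le r}\mu_kU_{n,k}$,
  which also have fixed decay $\delta$.
  For $n\le N$ and $k\le r$, the covariance of $U_{n,k}$ and $\xi_1+\dots+\xi_{N+r}$
  is $\sqrt{2k/\pi}$.
  Hence
  \begin{equation}\label{eq:Gauss}
    \|S_N^{(r)}\|_2\ge\frac N{\sqrt{N+r}}\sqrt{\frac2\pi}\sum_{k\le r}\mu_k\sqrt k.
  \end{equation}
  By the Hoeffding--Robbins theorem,
  $S_N^{(r)}/\sqrt N\Rightarrow\NNN(0,\sigma_r^2)$,
  where $\sigma_r:=\lim_N\|S_N^{(r)}\|_2/\sqrt N$.
  By \eqref{eq:sd}, $\|S_N-S_N^{(r)}\|_2/\sqrt N\le\sum_{k>r}\mu_k\sqrt k$,
  which tends to $0$ as $r\to\infty$, uniformly in $N$.
  So $\sigma_r$ has a limit $\sigma_\infty$,
  and $S_N/\sqrt N\Rightarrow\NNN(0,\sigma_\infty^2)$.
  By \eqref{eq:Gauss}, $\sigma_\infty^2\ge2K/\pi$.
\end{proof}

\begin{remark}
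  Three natural weakenings of \eqref{eq:effective} make \eqref{eq:upper} false for every $C$.
  Let $\xi$ be a fair sign revealed at step $N+1$,
  and let $A$ be an independent event of probability $N^{-1/2}$.
  \begin{itemize}
  \item
    The conditional expectation cannot be replaced by the unconditional one.
    If $A\in\FFF_1$ and $Y_n:=\xi\one_A$,
    the margins $\one_A\one_{\{n+k\le N\}}$ satisfy $\E\sum_kw_k\Delta_{n,k}\le1$,
    yet $\P(S_N=N)=\frac12N^{-1/2}$.
  \item
    Margins cannot be replaced by the errors $|Y_n-\E_{n+k}Y_n|$.
    If $A$ is revealed only at step $N+1$, the same $Y_n$ satisfy
    $\E_n\sum_kw_k|Y_n-\E_{n+k}Y_n|\le1$, and $S_N$ is unchanged.
  \item
    It is not enough to bound the effective horizons on average over $n$.
    With $j:=N+1-n$, let $Y_n:=\xi j^{-1}\sqrt{N/\ln N}$ if $j\ge\sqrt N$,
    and $Y_n:=0$ otherwise.
    The nonzero $Y_n$ have $(\sum_kw_k\Delta_{n,k})^2=N/(j\ln N)$.
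    For large $N$ these numbers add up to less than $N$,
    while $|S_N|\sim\frac12\sqrt{N\ln N}$.
  \end{itemize}
\end{remark}

\section{Consequences for decision making}
\label{sec:decision}

We keep the framework of \cite[Section~4]{Vovk}.
A decision $d$ in a measurable space $(\mathbf D,\DDD)$, taken at step $n$,
incurs a jointly measurable random loss $\lambda_n(d)\in[0,1]$.
A strategy $A$ is an adapted sequence of decisions,
and $\Loss_N(A):=\sum_{n=1}^N\lambda_n(A_n)$.
A strategy $B$ is Bayesian if $\E_n\lambda_n(B_n)\le\E_n\lambda_n(A_n)$ a.s.\
for all $n$ and $A$.

Let $\Delta_{n,k}\in[0,1]$ be $\FFF_{n+k}$-measurable and nonincreasing in $k$.
Say that the decision problem has margins $\Delta_{n,k}$
if there are $\FFF_{n+k}\otimes\DDD$-measurable $\lambda_{n,k}$
with $|\lambda_n(d)-\lambda_{n,k}(d)|\le\Delta_{n,k}/2$ for all $d$.
A normalized geometrically discounted sum of future costs in $[0,1]$ has fixed decay.
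If the discount factor is set anew at each step, the decay is announced.
A loss that is settled at a stopping time has a random horizon.

\begin{corollary}\label{cor}
  Suppose the margins of a decision problem satisfy \eqref{eq:effective}.
  For every Bayesian strategy $B$, every strategy $A$, and every $\epsilon\in(0,1)$,
  \[
    \P\left(\Loss_N(B)-\Loss_N(A)\ge\sqrt{CKN\ln\frac1\epsilon}\right)\le\epsilon,
  \]
  with $C$ as in Theorem~\ref{thm:upper}.
  Conversely, in each example of Theorems~\ref{thm:order} and~\ref{thm:constants},
  $S_N$ equals $\Loss_N(B)-\Loss_N(A)$ for some Bayesian $B$ and some $A$
  in a problem with two decisions and the same margins.
\end{corollary}

\begin{proof}
  The variables $Y_n:=\lambda_n(B_n)-\lambda_n(A_n)$ have margins $\Delta_{n,k}$,
  and $\E_nY_n\le0$.
  So $\Loss_N(B)-\Loss_N(A)\le S_N$, and Theorem~\ref{thm:upper} applies.
  For the converse, take $\mathbf D:=\{-1,1\}$ and $\lambda_n(d):=(1+dY_n)/2$.
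  All our examples have $\E_nY_n=0$, so every strategy is Bayesian.
  Take $B_n:=1$ and $A_n:=-1$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For uniformly bounded variables, the hard horizon in \eqref{eq:Vovk}
can be replaced by the effective horizon \eqref{eq:effective}
at the cost of at most an absolute constant.
The examples show that every profile with an infinite effective horizon
destroys the order $\sqrt N$.
The following questions are not settled here:
\begin{itemize}
\item
  the best $C$ for random horizons, which we have only placed in $(8,82^2]$;
\item
  the best $C$ for a given profile, such as geometric discounting,
  which we have only placed in $[4/\pi,2]$;
\item
  the exact constant in the rate $N^{1-\alpha}$
  for $\delta_k=(k+1)^{-\alpha}$ with $\alpha<1/2$.
\end{itemize}

\appendix
\section{Optimality of the constant \texorpdfstring{$2/\pi$}{2/pi}}
\label{app}

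For a hard horizon, the block example of \cite{Vovk} has variance $KN$ when $K$ divides $N$,
whereas Theorem~\ref{thm:constants}(c) guarantees only the fraction $2/\pi$ of this.
The next result shows that the loss is unavoidable for profiles spread over many scales.
The reason is that the increments of a martingale
are close to mixtures of Gaussians at all but boundedly many dyadic scales.

\begin{proposition}\label{prop}
  For every $\eta>0$ there is $C_\eta$ such that,
  for every profile $\delta$, every $N$, and all $Y_1,\dots,Y_N$ with fixed decay $\delta$,
  \[
    \frac{\|S_N\|_2}{\sqrt N}
    \le\left(\sqrt{\frac2\pi}+\eta\right)\sum_{k=1}^N\mu_k\sqrt k
    +C_\eta\max_{1\le k\le N}\sqrt k\,\delta_{k-1}.
  \]
\end{proposition}

For $\delta_k=(k+1)^{-1/2}\one_{\{k<r\}}$ the maximum equals $1$,
while $K=(\sum_kw_k\delta_k)^2\to\infty$ as $r\to\infty$.
Hence $\E S_N^2\le(2/\pi+o(1))KN$ as $r\to\infty$, uniformly in $N$.
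So $2/\pi$ is the largest constant for which Theorem~\ref{thm:constants}(c) is true.

For the critical profile $\delta_k=(k+1)^{-1/2}$
we have $\sum_{k\le r}\mu_k\sqrt k\sim\frac12\ln r$.
Proposition~\ref{prop} and \eqref{eq:Gauss} with $r=\lfloor N/\ln N\rfloor$
then give the exact asymptotics
\[
  \sup\E S_N^2\sim\frac{N\ln^2N}{2\pi},
\]
the supremum being over all sequences with this fixed decay.

We will use McLeish's central limit theorem \cite[Theorem~2.3]{McLeish}.
It says that the row sums of an array of martingale differences $x_i$
converge in law to $\NNN(0,1)$ if $\max_i|x_i|$ is bounded in $L^2$,
$\max_i|x_i|\to0$ in probability, and $\sum_ix_i^2\to1$ in probability.

\begin{proof}[Proof of Proposition~\ref{prop}]
  We prove the inequality with $2\eta$ in place of $\eta$, and may assume $\|S_N\|_2>0$.
  The martingale $M_t:=\sqrt N\,\E_tS_N/\|S_N\|_2$
  has differences $d_t$ with $\sum_{t\in\Z}\E d_t^2\le N$.
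  Write $\langle X_n\rangle:=\frac1N\sum_{n=1}^N\E X_n$
  and $\rho(k):=\langle|M_{n+k}-M_n|\rangle$.
  By \eqref{eq:layers},
  \begin{equation}\label{eq:dual}
    \frac{\|S_N\|_2}{\sqrt N}
    =\sum_k\mu_k\bigl\langle U_{n,k}(M_{n+k}-M_n)\bigr\rangle
    \le\sum_k\mu_k\rho(k).
  \end{equation}
  The orthogonality of the $d_t$ and the Cauchy--Schwarz inequality give
  \begin{equation}\label{eq:rho}
    \rho(k)\le\sqrt{k\wedge N},
    \qquad
    |\rho(k)-\rho(k')|\le\sqrt{|k-k'|}.
  \end{equation}

  \emph{Step 1: two quantities that are summable over scales.}
  Let $b_{n,k}:=(k^{-1}\sum_{t=n+1}^{n+k}d_t^2)^{1/2}$,
  so that $\sum_{n\in\Z}\E b_{n,k}^2\le N$.
  Define
  \[
    \alpha(k):=\bigl\langle|b_{n,k}-b_{n-k,k}|\bigr\rangle,
    \qquad
    \gamma(k):=\Bigl\langle1\wedge\max_{n<t\le n+k}\bigl|d_t/\sqrt k\bigr|^3\Bigr\rangle.
  \]
  For an integer $q\ge1$, let $\mathcal K_q$ be the set of numbers $q2^j\le N$ with $j\ge0$.
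  We claim that
  \begin{equation}\label{eq:summable}
    \sum_{k\in\mathcal K_q}\bigl(\alpha(k)^2+\gamma(k)\bigr)\le56.
  \end{equation}
  We have $\gamma(k)\le N^{-1}\sum_t\E\min(k,|d_t|^3/\sqrt k)$.
  Summing two geometric series gives
  $\sum_{k\in\mathcal K_q}\min(k,|d|^3/\sqrt k)\le6d^2$,
  so the $\gamma(k)$ add up to at most $6$.

  Next, $b_{n-k,2k}$ is the quadratic mean of $b_{n-k,k}$ and $b_{n,k}$.
  Let $g_n\ge0$ be its excess over their arithmetic mean.
  Then $(b_{n,k}-b_{n-k,k})^2\le8g_nb_{n-k,2k}$.
  Since $\langle b_{n-k,2k}\rangle\le1$,
  the Cauchy--Schwarz inequality gives $\alpha(k)^2\le8\langle g_n\rangle$.
  Set $\psi(k):=\langle b_{n,k}\rangle\in[0,1]$.
  For any $k'$, any $k$ of the numbers $\E b_{n,k'}$, $n\in\Z$, add up to at most $\sqrt{kN}$,
  so $|\langle b_{n-k,k'}\rangle-\psi(k')|\le\sqrt{k/N}$.
  Hence
  \[
    \alpha(k)^2\le8\Bigl(\psi(2k)-\psi(k)+\tfrac32\sqrt{k/N}\Bigr).
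  \]
  The sum of the right-hand side over $\mathcal K_q$
  is at most $8(1+\frac32(2+\sqrt2))<50$.
  This proves \eqref{eq:summable}.

  \emph{Step 2: scales at which both quantities are small.}
  We show that there is $\vartheta>0$, depending only on $\eta$, such that
  \begin{equation}\label{eq:good}
    \alpha(k)^2+\gamma(k)<\vartheta
    \quad\Longrightarrow\quad
    \rho(k)\le\bigl(\sqrt{2/\pi}+\eta\bigr)\sqrt k.
  \end{equation}
  It suffices to take any sequence of triples $(M,N,k)$
  along which $\alpha(k)\to0$ and $\gamma(k)\to0$,
  and to prove that $\limsup\rho(k)/\sqrt k\le\sqrt{2/\pi}$.

  Choose $n$ uniformly from $\{1,\dots,N\}$, independently of everything else,
  and regard it as known from the start.
  Then $x_i:=d_{n+i}/\sqrt k$, $i=1,\dots,k$, are martingale differences,
  and $\E|\sum_ix_i|=\rho(k)/\sqrt k$.
  Fix $u>0$.
  Append to the $x_i$ a further $m$ independent symmetric steps $\pm u/\sqrt m$,
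  where $m\to\infty$ along the sequence.
  Let $X$ be the sum of all the steps, so that $\E|X|\ge\rho(k)/\sqrt k$.
  The sum of their squares is $b^2$, where $b:=(b_{n,k}^2+u^2)^{1/2}$.
  The variable $a:=(b_{n-k,k}^2+u^2)^{1/2}$ is known before the first step, and
  \[
    a\ge u,\qquad\E a^2\le1+u^2,\qquad\E b^2\le1+u^2,\qquad\E|a-b|\le\alpha(k)\to0.
  \]
  Let $\P'$ have density $a/\E a$.
  The steps divided by $a$ are martingale differences under $\P'$.
  The densities are bounded in $L^2$,
  so convergence in probability passes from $\P$ to $\P'$.
  Thus $b^2/a^2\to1$ in $\P'$-probability,
  and the largest absolute value of a step tends to $0$ in $\P'$-probability.
  Also $\E'(X^2/a^2)=\E'(b^2/a^2)\le(1+u^2)/u^2$.
  McLeish's theorem and uniform integrability now give
  \[
    \frac{\E|X|}{\E a}=\E'\left|\frac Xa\right|\to\sqrt{\frac2\pi}.
  \]
  As $\E a\le\sqrt{1+u^2}$ and $u$ is arbitrary, \eqref{eq:good} follows.

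  \emph{Step 3: summation.}
  Fix an integer $p\ge\eta^{-2}$.
  Every $k\le N$ can be rounded down to some $k'\in\mathcal K_q$ with $q\le2p$
  in such a way that $k-k'\le k/p$ and $k<2k'$.
  For $k\le2p$ take $k':=k$.
  Otherwise choose $j$ with $p\le k2^{-j}<2p$ and take $k':=\lfloor k2^{-j}\rfloor2^j$.

  Call $k\le N$ exceptional if $\rho(k)>(\sqrt{2/\pi}+2\eta)\sqrt k$.
  By \eqref{eq:rho}, the corresponding $k'$ violates the conclusion of \eqref{eq:good}.
  By \eqref{eq:summable}, there are at most $112p/\vartheta$ such $k'$.
  Each interval $[k',2k')$ contributes at most $\sqrt{2k'}\,\delta_{k'-1}$
  to the right-hand side of \eqref{eq:dual},
  and the terms with $k>N$ contribute at most $\sqrt N\,\delta_N$.
  The remaining terms contribute at most $(\sqrt{2/\pi}+2\eta)\sum_{k\le N}\mu_k\sqrt k$,
  which completes the proof.
\end{proof}

\end{document}
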